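# A Short Proof of Almost Sure Uniqueness in Interactive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the uniqueness theorem of Yeh (2022) for the network model $x=f(xW+\varepsilon)$. The theorem assumes that the interaction functions are increasing, non-expansive and bounded, that $W$ is non-negative with spectral radius one, and that the shock vector has a density. It concludes that an equilibrium exists and is almost surely unique. We deduce it from one comparison: if every shock rises strictly, then every new equilibrium lies weakly above every old one. The proof uses neither Perron–Frobenius theory nor a decomposition of the network.

*Keywords:* Network, Equilibrium, Uniqueness, Comparison Principle

## 1. Introduction

Many models of production, peer effects and interbank payments describe each agent's state as a response to a shock and to a weighted sum of other states. When feedback is damped, a contraction argument gives a unique equilibrium. In a closed payment system, however, feedback need not be damped at all. Some shocks then support a continuum of equilibria, and the model's predictions are determinate only if those shocks are negligible.

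Yeh (2022, Proposition 3.8) proves that they are. The result allows heterogeneous interaction functions that are increasing, non-expansive and bounded, and any non-negative sensitivity matrix of spectral radius one. Its proof starts with a strongly connected network, where the Perron–Frobenius theorem forces the difference of two ordered equilibria to be a positive eigenvector. Each interaction function must then have slope one on an interval. Counting these intervals confines the shock to countably many hyperplanes. A general network is put in block triangular form, and the exceptional sets are followed through the blocks in three cases.

We ask whether this structural analysis is needed, and show that it is not. Instead of comparing two equilibria at the same shock, we compare equilibria at strictly ordered shocks. The gap between the shocks lets us replace $W$ by $\theta W$ for some $\theta<1$, and it follows that the equilibria are ordered. Hence, as all shocks rise together, the intervals between an agent's lowest and highest equilibrium states never overlap. Only countably many of them can have positive length, and Tonelli's theorem completes the proof.

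The whole argument occupies Appendix A.1. It treats all networks at once. Its only tools are monotone iteration, the fact that $A^k\to0$ when $A$ has spectral radius below one, and Tonelli's theorem. Under the same assumptions on $f$ and $W$, it also covers independent atomless shocks, and arbitrary shocks to which an independent atomless common shock is added.

### Related Literature

The model is due to Acemoglu, Ozdaglar and Tahbaz-Salehi (2016). They prove generic uniqueness for a common interaction function and a stochastic, strongly connected network; Acemoglu et al. (2015) treat payment networks. Yeh (2022) extends their method, and gives the only proof of the general statement known to us.

Massai, Como and Fagnani (2022) describe the equilibria and the exceptional shocks exactly when the interaction functions are truncated identity maps and the spectral radius is at most one. Their conclusions are finer than ours for that class, and rest on the class decomposition of the matrix. Hochart (2016) proves generic uniqueness of fixed points for additive perturbations of maps that are non-expansive in a norm. That genericity is in the sense of Baire category, which does not give probability one. Moreover, a matrix of spectral radius one need not be non-expansive in any norm.

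Our ingredients are classical.

- The monotone iteration in Lemma 3.1 appears in Massai et al. (2022), Yeh (2022) and Amini and Wu (2026), among many others.
- Comparison by means of a strict inequality is a familiar device from maximum principles. Lemma 3.3 is a relative of the inverse isotonicity results of Moré and Rheinboldt (1973), Berry, Gandhi and Haile (2013), and Galichon, Samuelson and Vernet (2022).
- The final step is the usual count of the jumps of a monotone function. See Lavrič (1997) for almost everywhere continuity of order-preserving functions of several variables.

The contribution is to show that these three steps suffice for the theorem.

### Outline

Section 2 sets up the model. Section 3 states the results, and Section 4 examines the hypotheses. The proofs are collected in the appendices.

## 2. General Model

### Notation and Preliminary

Vectors are rows, and $\mathbf 1$ is the vector of ones. Inequalities, absolute values and positive parts $x^+$ are taken entrywise. We write $x\ll y$ when $x_j<y_j$ for every $j$. *Increasing* means non-decreasing, and *non-expansive* means Lipschitz with constant one. Lebesgue measure on $\mathbb R^n$ is $\lambda$, and $r(A)$ is the spectral radius of a square matrix $A$.

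If $r(A)<1$, then $\sum_k A^k$ converges, and in particular $A^k\to0$. Consequently,

$$
A\ge0,\quad r(A)<1,\quad 0\le d\le dA\qquad\Longrightarrow\qquad d=0, \tag{1}
$$

because $d\le dA\le dA^2\le\cdots\le dA^k\to0$.

### 2.1. Model

There are $n$ agents. Agent $j$ has a state $x_j\in\mathbb R$, a shock $\varepsilon_j\in\mathbb R$ and an *interaction function* $f_j\colon\mathbb R\to\mathbb R$. The entry $w_{ij}$ of the *sensitivity matrix* $W$ is the weight of agent $i$ in the input of agent $j$. With $f(z)=(f_1(z_1),\dots,f_n(z_n))$, the states satisfy

$$
x=T_\varepsilon x:=f(xW+\varepsilon). \tag{2}
$$

Linear $f_j$ give input-output models and quadratic network games. The choice $f_j(t)=\min\{\max\{t,0\},\bar p_j\}$, with $W$ row stochastic, gives the clearing model of Eisenberg and Noe (2001) as extended to negative cash flows by Acemoglu et al. (2015).

### 2.2. Equilibrium

**Definition 2.1.** An *equilibrium at $\varepsilon$* is a solution $x\in\mathbb R^n$ of (2). We let $M$ be the set of $\varepsilon\in\mathbb R^n$ with more than one equilibrium. For a random shock vector, the equilibrium is *almost surely unique* if an equilibrium exists at every shock outside $M$ and $\mathbb P(\varepsilon\in M)=0$.

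## 3. Existence and Uniqueness

We use the two sets of hypotheses of Yeh (2022). In the second, we allow $r(W)\le1$ in place of $r(W)=1$.

**Assumption 3.1** (Eventually contracting). Each $f_j$ is Lipschitz with constant $\beta_j$, and $r(|W|\operatorname{diag}(\beta))<1$.

**Assumption 3.2** (Non-contracting). Each $f_j$ is increasing, non-expansive and bounded. The matrix $W$ is non-negative and $r(W)\le1$.

Under Assumption 3.2, existence follows by iterating from the bounds.

**Lemma 3.1.** *Let Assumption 3.2 hold, and put $u_j=\sup_t|f_j(t)|$. For every $\varepsilon$, the limits*

$$
\underline x(\varepsilon)=\lim_{k\to\infty}T_\varepsilon^k(-u),\qquad \overline x(\varepsilon)=\lim_{k\to\infty}T_\varepsilon^k u
$$

*exist and are the least and greatest equilibria. Both are Borel functions of $\varepsilon$.*

The contracting case is Proposition 3.5 of Yeh (2022). We include it, with its standard proof, for completeness.

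**Proposition 3.2.** *Under Assumption 3.1, there is exactly one equilibrium at every $\varepsilon$, and $T_\varepsilon^kx$ converges to it for every $x$.*

In the non-contracting case, the law of the shock vector matters.

**Example 3.1.** We modify Example 3.1 of Yeh (2022). Let $n=2$, $w_{12}=w_{21}=1$, $w_{11}=w_{22}=0$ and $f_j(t)=\min\{\max\{t,0\},2\}$. Let $\varepsilon=(Z,-Z)$ with $Z$ uniform on $[0,1]$. Then $(s+Z,s)$ is an equilibrium for every $s\in[0,1]$. Thus multiplicity has probability one, although each $\varepsilon_j$ has a density. ∎

Absolute continuity of the shocks must therefore be understood jointly. This is how it is used in Yeh's proof, which integrates a density of the whole vector. Independent shocks with densities satisfy this condition.

The next lemma replaces the structural analysis. Ordinary monotone comparative statics compares greatest equilibria with each other, and least equilibria with each other. The lemma also compares the greatest equilibrium at a lower shock with the least equilibrium at a higher one.

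**Lemma 3.3.** *Let each $f_j$ be increasing and non-expansive, and let $W\ge0$ with $r(W)\le1$. If $x$ is an equilibrium at $\varepsilon$, $y$ is an equilibrium at $\eta$, and $\varepsilon\ll\eta$, then $x\le y$.*

The main theorem follows.

**Proposition 3.4** (Yeh, 2022, Proposition 3.8). *Under Assumption 3.2, an equilibrium exists at every $\varepsilon$, and $M$ is a Borel set with $\lambda(M)=0$. In particular, if the shock vector is absolutely continuous, the equilibrium is almost surely unique.*

The same proof gives convergence of the iteration, and handles some shock distributions that have no density.

**Corollary 3.5.** *Let Assumption 3.2 hold.*

1. *If $\varepsilon\notin M$, then $T_\varepsilon^kx$ converges to the unique equilibrium for every $x$.*
2. *Suppose that $\varepsilon=\xi+Z\mathbf 1$, where $\xi$ is any random vector and $Z$ is an atomless random variable independent of $\xi$. Then the equilibrium is almost surely unique.*
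3. *Suppose that $\varepsilon_1,\dots,\varepsilon_n$ are independent and atomless. Then the equilibrium is almost surely unique.*

## 4. Tightness and Boundedness

### 4.1. Tightness of Condition

Lemma 3.3 uses the bound $r(W)\le1$ only in its last line. The bound cannot be relaxed for any non-negative matrix, as long as the interaction functions are arbitrary within Assumption 3.2.

**Example 4.1.** Let $W\ge0$ and $r=r(W)>1$. Every non-negative matrix has a non-negative eigenvector for its spectral radius (Berman and Plemmons, 1994, Chapter 2), so there is a non-zero $v\ge0$ with $vW=rv$. Put $f_j(t)=\min\{\max\{t,-v_j\},v_j\}$. If $|\varepsilon_j|\le(r-1)v_j$ for every $j$ with $v_j>0$, then $f(\pm rv+\varepsilon)=\pm v$. Both $v$ and $-v$ are then equilibria, so $M$ has non-empty interior. ∎

### 4.2. Boundedness Condition

Without boundedness, existence can fail: take $f$ to be the identity, $W=I$ and $\varepsilon\ne0$. Multiplicity nevertheless remains negligible.

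**Lemma 4.1.** *Let each $f_j$ be increasing and non-expansive, and let $W\ge0$ with $r(W)\le1$. Then $M$ is a Borel set with $\lambda(M)=0$.*

## 5. Conclusion

For increasing, non-expansive responses on a non-negative network of spectral radius at most one, strictly ordered shocks have ordered equilibria. This fact alone makes multiplicity a Lebesgue null event, whatever the shape of the network. Boundedness supplies existence, and a joint density for the shocks gives uniqueness with probability one.

## Appendix A. Proofs in Section 3

### A.1. The main theorem

**Proof of Lemma 3.1.** The map $T_\varepsilon$ is continuous and order preserving, and takes values in $[-u,u]$. Hence $T_\varepsilon^ku$ decreases and $T_\varepsilon^k(-u)$ increases. Both sequences are bounded, and their limits are fixed points by continuity. Any equilibrium $x$ lies in $[-u,u]$, so $T_\varepsilon^k(-u)\le x\le T_\varepsilon^ku$ for all $k$. Each iterate is continuous in $\varepsilon$, so the limits are Borel. ∎

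**Proof of Lemma 3.3.** Put $d=(x-y)^+$. Since $\eta-\varepsilon\gg0$, there is $\theta\in(0,1)$ with $(1-\theta)\,dW\le\eta-\varepsilon$. As $x\le y+d$ and $W\ge0$,

$$
xW+\varepsilon\;\le\;yW+dW+\varepsilon\;\le\;yW+\eta+\theta\,dW.
$$

Each $f_j$ is increasing and non-expansive, and $\theta\,dW\ge0$. Therefore

$$
x=f(xW+\varepsilon)\;\le\;f(yW+\eta)+\theta\,dW=y+\theta\,dW,
$$

and so $d\le d\,(\theta W)$. Since $r(\theta W)\le\theta<1$, (1) gives $d=0$. ∎

**Proof of Proposition 3.4.** Lemma 3.1 gives existence, and shows that $M=\{\varepsilon:\underline x(\varepsilon)\ne\overline x(\varepsilon)\}$ is Borel.

Fix $\varepsilon$. By Lemma 3.3, $\overline x(\varepsilon+s\mathbf 1)\le\underline x(\varepsilon+t\mathbf 1)$ whenever $s<t$. For each agent $j$, the open intervals

$$
\big(\underline x_j(\varepsilon+t\mathbf 1),\ \overline x_j(\varepsilon+t\mathbf 1)\big),\qquad t\in\mathbb R, \tag{3}
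$$

are therefore pairwise disjoint, so only countably many are non-empty. Thus $\varepsilon+t\mathbf 1\in M$ for only countably many $t$. By translation invariance and Tonelli's theorem,

$$
\lambda(M)=\int_0^1\lambda(M-t\mathbf 1)\,dt=\int_{\mathbb R^n}\int_0^1\mathbb 1_M(\varepsilon+t\mathbf 1)\,dt\,d\varepsilon=0. \tag{4}
$$

An absolutely continuous shock vector lies in $M$ with probability zero. ∎

### A.2. The remaining statements

**Proof of Proposition 3.2.** Put $A=|W|\operatorname{diag}(\beta)$ and $T=T_\varepsilon$. The Lipschitz bounds give $|Tx-Ty|\le|x-y|A$. Hence $|T^{k+1}x-T^kx|\le|Tx-x|A^k$, which is summable. So $T^kx$ converges, and its limit is a fixed point by continuity. If $x$ and $y$ are fixed points, then $|x-y|\le|x-y|A$, and (1) gives $x=y$. ∎

**Proof of Corollary 3.5.** For part 1, we have $T_\varepsilon x\in[-u,u]$, so

$$
T_\varepsilon^k(-u)\le T_\varepsilon^{k+1}x\le T_\varepsilon^ku.
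$$

The outer sequences have the same limit when $\varepsilon\notin M$.

For part 2, condition on $\xi$. By the proof of Proposition 3.4, the set $\{t:\xi+t\mathbf 1\in M\}$ is countable. Since $Z$ is atomless and independent of $\xi$, it lies in this set with probability zero.

For part 3, let $F_j$ be the distribution function of $\varepsilon_j$, and let $Q_j(p)=\inf\{s:F_j(s)\ge p\}$ for $0<p<1$. Since $F_j$ is continuous, $F_j(Q_j(p))=p$, so $Q_j$ is strictly increasing. Put $Q(p)=(Q_j(p_j))_j$ and

$$
M'=\{p\in(0,1)^n:Q(p)\in M\}.
$$

This set is Borel, and independence gives $\mathbb P(\varepsilon\in M)=\lambda(M')$. Fix $p\in\mathbb R^n$. For $s<t$ we have $Q(p+s\mathbf 1)\ll Q(p+t\mathbf 1)$ whenever both sides are defined. The intervals (3), with $Q(p+t\mathbf 1)$ in place of $\varepsilon+t\mathbf 1$, are thus disjoint by Lemma 3.3. Hence $p+t\mathbf 1\in M'$ for only countably many $t$, and the computation (4) gives $\lambda(M')=0$. ∎

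## Appendix B. Proofs in Section 4

**Proof of Lemma 4.1.** The set of triples $(\varepsilon,x,y)$ with $x=T_\varepsilon x$, $y=T_\varepsilon y$ and $x\ne y$ is the intersection of a closed set and an open set in $\mathbb R^{3n}$. It is therefore a countable union of compact sets. So is its projection $M$, which is thus Borel.

Fix $\varepsilon$ and $j$. Let $I_j(t)$ be the open interval between the infimum and the supremum of $x_j$ over the equilibria at $\varepsilon+t\mathbf 1$, with $I_j(t)=\emptyset$ if there are none. By Lemma 3.3, these intervals are pairwise disjoint as $t$ varies. If $\varepsilon+t\mathbf 1\in M$, then $I_j(t)\ne\emptyset$ for some $j$. This happens for only countably many $t$, and (4) applies. ∎
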